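\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\e}{\varepsilon}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\mE}{\mathbb E}
\newcommand{\mH}{\mathbb H}
\newcommand{\mP}{\mathbb P}
\newcommand{\mQ}{\mathbb Q}
\newcommand{\mR}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\sF}{\mathscr F}
\newcommand{\dbl}{d_{\mathrm{BL}}}

\title[A short proof of effective filtering]{A Short Proof of Effective Filtering for Slow-Fast Stochastic Systems in Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\thanks{{\it AMS Subject Classification:} 60G35, 60H15, 37D10.}
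\thanks{{\it Keywords:} Slow-fast systems, random invariant manifolds, nonlinear filtering, likelihood ratios.}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of Qiao's theorem that the filter of a slow-fast system in Hilbert spaces is approximated by a reduced filter on a random invariant manifold. The hypotheses are the original ones, including additive noise, Lipschitz nonlinearities dominated by the fast dissipation, and a bounded Lipschitz observation function. The proof uses one contraction lemma, one identity for conditional expectations and one martingale estimate. It applies whenever the It\^o integral in the reduced filter is defined, as it always is for independent observation noise. It also improves the error to $O(\sqrt\e)$ in every $L^p$, $p<\infty$, on bounded time intervals. For correlated noise that integral can be undefined, and we prove the same bounds for a reduced filter with a nonanticipating initial value.
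\end{abstract}

\maketitle

\section{Introduction}

Let $\mH^1,\mH^2$ be separable Hilbert spaces. For small $\e>0$ we study the system
\begin{equation}\label{sys}
\left\{\begin{aligned}
\dot x&=Ax+F(x,y)+\sigma_1\dot W_1,\\
\dot y&=\tfrac1\e By+\tfrac1\e G(x,y)+\tfrac{\sigma_2}{\sqrt\e}\dot W_2
\end{aligned}\right.
\end{equation}
on $\mH^1\times\mH^2$. The linear operators $A,B$ need not be bounded, and $\sigma_1,\sigma_2$ are real constants. The processes $W_1,W_2$ are independent two-sided Brownian motions on $(\Omega,\sF,\mP)$, with trace-class covariances $Q_1,Q_2$. The filter $\pi_t$ is the conditional law of the slow variable $x_t$, given noisy observations of $(x,y)$ up to time $t$.

Two ways of removing the fast variable from this problem have been studied. One is homogenization; see Imkeller-Namachchivaya-Perkowski-Yeong \cite{inpy}. The other uses random invariant manifolds, which were constructed for slow-fast systems by Schmalfu{\ss}-Schneider \cite{ss} and Fu-Liu-Duan \cite{fld}. Qiao-Zhang-Duan \cite{qzd} defined a reduced filter $\tilde\pi_t$ on such a manifold in finite dimensions and proved that it approximates $\pi_t$. Versions with L\'evy noise are in \cite{zqd,q2}. Qiao \cite[Theorem 5.5]{q} proved the theorem in Hilbert spaces, with an $L^p$ error of order $\e^{1/(4p)}$ at each $t>0$, for $p>2$.

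We reprove Qiao's theorem, including the construction of the reduced system, without using any result of \cite{q}. Under its hypotheses $(\mathbf H_1)$--$(\mathbf H_5)$, recalled below, Theorem \ref{main} gives both of its estimates. It also gives the rate $\sqrt\e$ in the bounded Lipschitz distance, uniformly for $t\in[0,T]$. The definition of $\tilde\pi_t$ contains an It\^o integral, so it presupposes that the integrand is adapted. This is implicit in \cite{q}, and it is automatic for independent observation noise. It can fail for correlated noise (Example \ref{ex}). For that case Theorem \ref{corr} proves the same estimates with the reduced system started at the original slow initial value.

Let us describe what becomes simpler. The proofs in \cite{qzd,q} bound negative moments of the normalizing constant, compare the unnormalized filters by Gronwall's inequality, and then return to the normalized filters through a chain of H\"older inequalities and changes of measure. We omit these three steps. Instead we regard $\tilde\pi_t$ as a conditional law reweighted by the \emph{quotient} $\Lambda_t$ of the two likelihoods. Centering the test function removes the normalizing constant, and what remains is to bound $\Lambda_t-1$. Since $\Lambda$ is itself an exponential martingale, this takes one application of the Burkholder-Davis-Gundy (BDG) inequality. For the reduction, we extend the solution by zero to negative times. A single contraction lemma then yields both the manifold and the solution on it that tracks the given one.

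These devices have precedents. Avoiding the normalizing constant by centering is familiar from particle methods and importance sampling \cite{dm,apss}. Wrongly initialized filters are written as reweighted conditional laws in \cite[Section 4]{cl}. First-moment bounds for approximate filters in terms of signals and likelihoods appear in \cite{cfn}. Section \ref{red} streamlines the Lyapunov-Perron argument of \cite{ccl,q}; tracking is proved with a smooth cut-off in time in \cite[Section 2]{z}. Our contribution is the short proof obtained by combining these ideas, together with the better rate and the treatment of correlated noise.

Sections \ref{pre} and \ref{fra} contain the notation and the hypotheses. The reduced system is built in Section \ref{red}, and the filters are compared in Section \ref{fil}. Section \ref{exa} gives the example and Section \ref{con} concludes. A moment bound for the noise is proved in the Appendix.

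The letter $C$ denotes constants which may vary between formulas but never depend on $\e$, $t$, the initial value or the test function.

\section{Preliminaries}\label{pre}

\subsection{Notation}
We suppress the dependence of processes on $\e$. The space $\mH=\mH^1\times\mH^2$ has the norm $\|(x,y)\|=\|x\|+\|y\|$. For a random vector $X$ we write $\|X\|_q=(\mE\|X\|^q)^{1/q}$.

Let $\mathcal C_b^1(\mH^1)$ be the space of bounded Lipschitz functions, with the norm $\|\phi\|=\sup|\phi|+\mathrm{Lip}(\phi)$. The bounded Lipschitz distance
\[
\dbl(\nu,\nu')=\sup_{\|\phi\|\le1}|\nu(\phi)-\nu'(\phi)|
\]
metrizes weak convergence of probability measures on $\mH^1$ \cite[Theorem 11.3.3]{du}. The distance in \cite{q} is $d(\nu,\nu')=\sum_{i\ge1}2^{-i}|\nu(\phi_i)-\nu'(\phi_i)|$, where $(\phi_i)$ is a convergence determining sequence. We scale the $\phi_i$ so that $\|\phi_i\|\le1$. Then the series converges and $d\le\dbl$.

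\subsection{Exponential martingales}
Fix $T>0$. Let $W_3$ be a cylindrical Brownian motion on a separable Hilbert space $\mH^3$, relative to a complete filtration $(\sF_t)$. For a progressively measurable $\mH^3$-valued process $f$ with $\|f_s\|\le c$, put
\[
\cE_t(f)=\exp\Big\{\int_0^t\langle f_s,\dif W_3(s)\rangle-\frac12\int_0^t\|f_s\|^2\dif s\Big\}.
\]
This is a martingale by Novikov's criterion, and It\^o's formula gives $\cE_t(f)=1+\int_0^t\cE_s(f)\langle f_s,\dif W_3(s)\rangle$. Since $\cE_T(f)^q\le e^{q^2c^2T/2}\cE_T(qf)$, Doob's inequality yields
\begin{equation}\label{expm}
\Big\|\sup_{t\le T}\cE_t(f)\Big\|_q\le 2e^{qc^2T/2},\qquad q\ge2.
\end{equation}

\section{Framework}\label{fra}

The following hypotheses of \cite{q} are assumed from now on.

\begin{enumerate}
\item[$(\mathbf H_1)$] $A$ generates a strongly continuous group. For some $\gamma_1\ge0$ and all $t\ge0$, $\|e^{At}\|\le1$ and $\|e^{-At}\|\le e^{\gamma_1t}$.
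\item[$(\mathbf H_2)$] $B$ generates a strongly continuous semigroup with $\|e^{Bt}\|\le e^{-\gamma_2t}$ for $t\ge0$.
\item[$(\mathbf H_3)$] $F:\mH\to\mH^1$ and $G:\mH\to\mH^2$ vanish at $0$ and are Lipschitz with constant $L>0$.
\item[$(\mathbf H_4)$] $\gamma_2>L$.
\end{enumerate}
In \cite{q}, $(\mathbf H_2)$ is written as $\langle By,y\rangle\le-\gamma_2\|y\|^2$ and is used in the form above; see \cite[Remark 3.1]{q}.

Fix $0<\mu<\gamma_2-L$ and put
\[
\lambda=\frac\mu\e,\qquad M_1=\frac{\e L}{\mu-\e\gamma_1},\qquad M_2=\frac L{\gamma_2-\mu},\qquad M=M_1+M_2.
\]
Let $\e_0>0$ be any number such that $\e_0\gamma_1<\mu$ and $M<1$ at $\e=\e_0$. Such numbers exist because $M_2<1$. We always take $0<\e\le\e_0$. Then
\begin{equation}\label{par}
M\le M|_{\e=\e_0}<1,\qquad M_1\le\e/\e_0,\qquad \lambda-\gamma_1>L.
\end{equation}

The noise enters through the processes
\[
\zeta^1_t=\sigma_1\int_0^te^{A(t-s)}\dif W_1(s),\qquad
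\zeta^2_t=\frac{\sigma_2}{\sqrt\e}\int_{-\infty}^te^{B(t-s)/\e}\dif W_2(s),\qquad t\in\mR,
\]
where $\int_0^t=-\int_t^0$ for $t<0$. As in \cite{q}, let
\[
R=\sup_{t\le0}e^{\lambda t}\|\zeta^1_t\|+\sup_{t\le0}e^{\lambda t}\|\zeta^2_t\|.
\]

\begin{lemma}\label{noise}
The processes $\zeta^1,\zeta^2$ have continuous versions, and $\sup_{\e\le\e_0}\|R\|_q<\infty$ for every $1\le q<\infty$.
\end{lemma}

The proof is in the Appendix. A \emph{mild solution} of \eqref{sys} with initial value $z_0=(x_0,y_0)$ is a continuous path $z=(x,y)$ such that, for $t\ge0$,
\begin{equation}\label{mild}
\begin{aligned}
x_t&=e^{At}x_0+\int_0^te^{A(t-s)}F(z_s)\dif s+\zeta_t^1,\\
y_t&=e^{Bt/\e}(y_0-\zeta^2_0)+\frac1\e\int_0^te^{B(t-s)/\e}G(z_s)\dif s+\zeta^2_t.
\end{aligned}
\end{equation}
For fixed $\omega$ this is a Volterra equation with a globally Lipschitz nonlinearity. Picard iteration gives a unique solution, and shows that $z_t$ is a measurable function of $z_0$ and the noise up to time $t$. From now on $z$ is the solution with a given initial value $z_0\in\mH$, and
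\[
D=\frac{\|z_0\|+R}{1-M}.
\]

\section{Reduction on a random invariant manifold}\label{red}

This section is pathwise. We fix $\omega$ for which $\zeta^1,\zeta^2$ are continuous and $R<\infty$.

\subsection{The random invariant manifold}
Let $I_0=(-\infty,0]$ and $I_\infty=\mR$. For $b\in\{0,\infty\}$, let $E_b$ be the Banach space of Borel paths $u:I_b\to\mH$ with
\[
|u|_\lambda=\sup_{t\in I_b}e^{\lambda t}\|u_t\|<\infty.
\]
These paths may have jumps. For a Borel path $w:I_b\to\mH$ and $u\in E_b$, put
\[
\cT_w(u)_t=\begin{pmatrix}
-\int_t^be^{A(t-s)}[F(w_s+u_s)-F(w_s)]\dif s\\[1mm]
\frac1\e\int_{-\infty}^te^{B(t-s)/\e}[G(w_s+u_s)-G(w_s)]\dif s
\end{pmatrix}.
\]

\begin{lemma}\label{contr}
The two components of $\cT_w$ are Lipschitz in the norm $|\cdot|_\lambda$, with constants $M_1$ and $M_2$. For each $\xi\in E_b$, the equation $u=\xi+\cT_w(u)$ has exactly one solution in $E_b$, and $|u|_\lambda\le|\xi|_\lambda/(1-M)$.
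\end{lemma}

\begin{proof}
Insert $\|u_s-u'_s\|\le e^{-\lambda s}|u-u'|_\lambda$ into the integrals. By $(\mathbf H_1)$--$(\mathbf H_3)$, the two Lipschitz constants are at most
\[
L\int_0^\infty e^{(\gamma_1-\lambda)s}\dif s=M_1,\qquad
\frac L\e\int_0^\infty e^{(\lambda-\gamma_2/\e)s}\dif s=M_2.
\]
Since $\cT_w(0)=0$ and $M<1$, the contraction principle applies, and the solution satisfies $|u|_\lambda\le|\xi|_\lambda+M|u|_\lambda$.
\end{proof}

For $a\in\mH^1$, consider the Lyapunov-Perron operator
\[
\cK_a(v)_t=\begin{pmatrix}
e^{At}a+\int_0^te^{A(t-s)}F(v_s)\dif s+\zeta^1_t\\[1mm]
\frac1\e\int_{-\infty}^te^{B(t-s)/\e}G(v_s)\dif s+\zeta^2_t
\end{pmatrix}.
\]
On $I_0$, the equation $v=\cK_a(v)$ is that of Lemma \ref{contr} with $w=0$ and $\xi_t=(e^{At}a+\zeta^1_t,\zeta^2_t)$. It therefore has a unique solution $v^a\in E_0$. Define $H$ and the manifold by
\[
v^a_0=(a,H(\omega,a)),\qquad \cM(\omega)=\{(a,H(\omega,a)):a\in\mH^1\}.
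\]
This $H$ is the function $H^{\e,0}$ of \cite{q}. It is Lipschitz in $a$, because $|v^a-v^{a'}|_\lambda\le\|a-a'\|+M|v^a-v^{a'}|_\lambda$. The lemma also gives
\begin{equation}\label{Hbd}
\|H(\omega,a)\|\le\frac{\|a\|+R}{1-M}.
\end{equation}

Call a locally bounded Borel path $v:\mR\to\mH$ a \emph{slow orbit} if $v|_{I_0}\in E_0$ and $v=\cK_a(v)$ on $\mR$ for some $a$. Such a path is continuous. For $t\le0$ the equation says that $v=v^a$. For $t\ge0$, after splitting the second integral at $0$, it is \eqref{mild} with initial value $v_0$. So the slow orbits are exactly the mild solutions starting on $\cM(\omega)$, continued into the past by $v^a$.

Let $\theta_\tau$ be the Wiener shift, $W_i\mapsto W_i(\tau+\cdot)-W_i(\tau)$. It replaces $(\zeta^1_t,\zeta^2_t)$ by $(\zeta^1_{\tau+t}-e^{At}\zeta^1_\tau,\ \zeta^2_{\tau+t})$, and we use these versions of the shifted processes. A change of variables in $\cK_a$ shows that if $v$ is a slow orbit for $\omega$, then $v_{\tau+\cdot}$ is one for $\theta_\tau\omega$. Hence $v_\tau\in\cM(\theta_\tau\omega)$, that is, $\cM$ is invariant. The mild solutions starting on $\cM(\omega)$ are therefore the solutions of the \emph{reduced system}
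\begin{equation}\label{redsys}
\dot{\tilde x}_t=A\tilde x_t+F(\tilde x_t,\tilde y_t)+\sigma_1\dot W_1,\qquad
\tilde y_t=H(\theta_t\omega,\tilde x_t),
\end{equation}
which are determined by $\tilde x_0$ because $H$ is Lipschitz.

\subsection{The reduced solution}

\begin{theorem}[Exponential tracking]\label{track}
Assume $(\mathbf H_1)$--$(\mathbf H_4)$ and $0<\e\le\e_0$. Exactly one solution $\tilde z=(\tilde x,\tilde y)$ of \eqref{redsys} satisfies $\sup_{t\ge0}e^{\lambda t}\|z_t-\tilde z_t\|<\infty$. For this solution,
\begin{equation}\label{tr}
\|z_t-\tilde z_t\|\le De^{-\lambda t},\qquad\|x_t-\tilde x_t\|\le M_1De^{-\lambda t},\qquad t\ge0.
\end{equation}
\end{theorem}

\begin{proof}
Let $w_t=z_t$ for $t\ge0$ and $w_t=0$ for $t<0$. We must find the slow orbits $w+u$ with $u\in E_\infty$. By \eqref{mild} and $F(0)=G(0)=0$, the defect $\xi=\cK_{x_0}(w)-w$ is
\[
\xi_t=\begin{cases}
(e^{At}x_0+\zeta^1_t,\ \zeta^2_t),&t<0,\\
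(0,\ e^{Bt/\e}(\zeta^2_0-y_0)),&t\ge0.
\end{cases}
\]
Thus $|\xi|_\lambda\le\|z_0\|+R$. For $u\in E_\infty$ put
\begin{equation}\label{au}
a(u)=x_0-\int_0^\infty e^{-As}[F(z_s+u_s)-F(z_s)]\dif s.
\end{equation}
Writing $\int_0^t=\int_0^\infty-\int_t^\infty$ in the first component of $\cK_a(w+u)-\cK_{x_0}(w)$, we see that $w+u=\cK_a(w+u)$ is equivalent to
\[
u_t=\xi_t+\cT_w(u)_t+\big(e^{At}(a-a(u)),0\big),\qquad t\in\mR.
\]
The last term belongs to $E_\infty$ only if $a=a(u)$, because $\|e^{At}c\|\ge e^{-\gamma_1t}\|c\|$ for $t\ge0$ and $\lambda>\gamma_1$. Hence $w+u$ is a slow orbit if and only if $u=\xi+\cT_w(u)$. Lemma \ref{contr} gives exactly one such $u$, and $|u|_\lambda\le D$. This is the first bound. The second follows because the first component of $\xi_t$ vanishes for $t\ge0$.
\end{proof}

By uniqueness, $\tilde z$ is the reduced solution of \cite[Theorem 4.4]{q}. Our fixed points are limits of Picard iterates. So $\tilde z$ is measurable with respect to $(W_1,W_2)$, and $H(\cdot,a)$ is measurable with respect to the noise up to time $0$.

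\section{The approximate filter}\label{fil}

\subsection{The filtering problems}\label{prob}
Let $W_3$ and $(\sF_t)$ be as in Section \ref{pre}, with the signal $z$ adapted to $(\sF_t)$. We do not assume that $W_3$ is independent of $(W_1,W_2)$. The last hypothesis of \cite{q} is the following.
\begin{enumerate}
\item[$(\mathbf H_5)$] $h:\mH\to\mH^3$ is Lipschitz, and $\sup\|h\|\le C_h<\infty$.
\end{enumerate}
The observation is $r_t=W_3(t)+\int_0^th(z_s)\dif s$, and $(\cR_t)$ is its completed filtration. The filter is $\pi_t(\phi)=\mE[\phi(x_t)|\cR_t]$.

Let $z'=(x',y')$ be a continuous $\mH$-valued process. Its likelihood is
\begin{equation}\label{lik}
\Gamma'_t=\exp\Big\{\int_0^t\langle h(z'_s),\dif r_s\rangle-\frac12\int_0^t\|h(z'_s)\|^2\dif s\Big\}.
\end{equation}
The It\^o integral here requires $h(z')$ to be adapted, and in that case we say that the filter of $z'$ is \emph{defined}. Write $\Gamma$ for the likelihood of $z$. Then $1/\Gamma=\cE(-h(z))$, so $\mathrm d\mP^\e=\Gamma_T^{-1}\dif\mP$ is a probability measure. The filter of $z'$ is
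\begin{equation}\label{filt}
\pi'_t(\phi)=\frac{\mE^\e[\phi(x'_t)\Gamma'_t|\cR_t]}{\mE^\e[\Gamma'_t|\cR_t]},
\end{equation}
where $\mE^\e$ is the expectation under $\mP^\e$. The reduced filter $\tilde\pi_t$ of \cite{q} is \eqref{filt} with $z'=\tilde z$.

\begin{remark}
If $W_3$ is independent of $(W_1,W_2)$, then $\tilde\pi_t$ is always defined. Indeed, we may let $\sF_t$ be generated by the whole paths of $W_1,W_2$ and by $W_3$ up to time $t$.
\end{remark}

\subsection{Comparison of $\pi_t$ and $\tilde\pi_t$}
The next lemma is the only filtering estimate we need.

\begin{lemma}\label{comp}
Assume $(\mathbf H_5)$, and let the filter of $z'$ be defined. For $1\le p<\infty$ and $t\in[0,T]$,
\[
\|\dbl(\pi_t,\pi'_t)\|_p\le C\|x_t-x'_t\|_{2p}
+C\bigg\|\Big(\int_0^T\|z_s-z'_s\|^2\dif s\Big)^{1/2}\bigg\|_{2p},
\]
where $C$ depends only on $p$, $T$, $C_h$ and $\mathrm{Lip}(h)$.
\end{lemma}

\begin{proof}
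Put $\delta=h(z')-h(z)$. Substituting $\mathrm dr_s=h(z_s)\dif s+\mathrm dW_3(s)$ in \eqref{lik} gives
\[
\Lambda:=\Gamma'/\Gamma=\cE(\delta).
\]
Fix $t$ and let
\[
\mathrm d\mQ=\Gamma_t\dif\mP^\e=\cE_T\big(-h(z)\mathbf 1_{(t,T]}\big)\dif\mP.
\]
This probability measure agrees with $\mP$ on $\sF_t$. Write $\Pi[\,\cdot\,]=\mE_{\mQ}[\,\cdot\,|\cR_t]$. We compute $\Pi$ from a regular conditional law of $(x_t,x'_t,\Lambda_t)$, so that the formulas below hold for all $\phi$ simultaneously. Bayes' formula $\mE^\e[X\Gamma_t|\cR_t]=\Pi[X]\,\mE^\e[\Gamma_t|\cR_t]$ gives
\[
\pi'_t(\phi)=\frac{\Pi[\phi(x'_t)\Lambda_t]}{\Pi[\Lambda_t]},
\qquad\text{that is,}\qquad
\Pi\big[(\phi(x'_t)-\pi'_t(\phi))\Lambda_t\big]=0.
\]
Since $\pi_t(\phi)=\Pi[\phi(x_t)]$, it follows that
\begin{equation}\label{id}
\pi_t(\phi)-\pi'_t(\phi)=\Pi\Big[\phi(x_t)-\phi(x'_t)+\big(\phi(x'_t)-\pi'_t(\phi)\big)(1-\Lambda_t)\Big].
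\end{equation}
As $|\pi'_t(\phi)|\le\sup|\phi|$, we obtain
\[
\dbl(\pi_t,\pi'_t)\le\Pi\big[\|x_t-x'_t\|+2|\Lambda_t-1|\big].
\]
Take $L^p(\mQ)$ norms and use Jensen's inequality. The left side and $\Lambda_t$ are $\sF_t$-measurable, so
\[
\|\dbl(\pi_t,\pi'_t)\|_p\le\|x_t-x'_t\|_{L^p(\mQ)}+2\|\Lambda_t-1\|_p.
\]
The first term is at most $C\|x_t-x'_t\|_{2p}$, by the Cauchy-Schwarz inequality and \eqref{expm}. For the second, $\Lambda_t-1=\int_0^t\Lambda_s\langle\delta_s,\dif W_3(s)\rangle$, so the BDG and Cauchy-Schwarz inequalities give
\[
\|\Lambda_t-1\|_p\le C\Big\|\sup_{s\le T}\Lambda_s\Big\|_{2p}
\bigg\|\Big(\int_0^T\|\delta_s\|^2\dif s\Big)^{1/2}\bigg\|_{2p}.
\]
The first norm on the right is bounded by \eqref{expm}, because $\|\delta_s\|\le2C_h$. In the second we use $\|\delta_s\|\le\mathrm{Lip}(h)\|z_s-z'_s\|$.
\end{proof}

We come to the main theorem. Its part (ii), for $p>2$, is \cite[Theorem 5.5]{q}. Put
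\[
T_\e=\min\{T,\e/\mu\},\qquad\Theta=(2+2M)\|z_0\|+2R.
\]

\begin{theorem}[Approximation by the reduced filter]\label{main}
Assume $(\mathbf H_1)$--$(\mathbf H_5)$ and $0<\e\le\e_0$. Let $\tilde\pi$ be defined in the sense of Subsection \ref{prob}, as it is when $W_3$ is independent of $(W_1,W_2)$. Let $1\le p<\infty$ and $t\in[0,T]$.

{\rm(i)} We have
\[
\|\dbl(\pi_t,\tilde\pi_t)\|_p\le C\|D\|_{2p}\big(M_1e^{-\mu t/\e}+T_\e^{1/2}\big).
\]

{\rm(ii)} For every $\phi\in\mathcal C^1_b(\mH^1)$,
\begin{align*}
\mE|\pi_t(\phi)-\tilde\pi_t(\phi)|^p&\le\frac{C\|\phi\|^p}{(1-M)^p}\big(\mE\Theta^{16p}\big)^{\frac1{16}}\Big(e^{-4\mu tp/\e}+\frac\e{4\mu p}\Big)^{\frac14},\\
\mE\,d(\pi_t,\tilde\pi_t)&\le\frac{C^{1/p}}{1-M}\big(\mE\Theta^{16p}\big)^{\frac1{16p}}\Big(e^{-4\mu tp/\e}+\frac\e{4\mu p}\Big)^{\frac1{4p}}.
\end{align*}

{\rm(iii)} We have $\|\dbl(\pi_t,\tilde\pi_t)\|_p\le C(1+\|z_0\|)\sqrt\e$.

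\noindent In {\rm(i)} and {\rm(ii)}, $C$ depends only on $p$, $T$, $C_h$ and $\mathrm{Lip}(h)$.
\end{theorem}

\begin{proof}
Insert \eqref{tr} into Lemma \ref{comp} and use $\int_0^Te^{-2\lambda s}\dif s\le T_\e$. This proves (i). Part (iii) follows from (i), \eqref{par} and Lemma \ref{noise}.

For (ii), raise (i) to the power $p$ and use
\[
M_1\le1,\qquad\|D\|_{2p}\le\frac{\|\Theta\|_{16p}}{1-M},\qquad
T_\e^{p/2}\le T^{p/2-1/4}(\e/\mu)^{1/4}.
\]
Since $\alpha^{1/4}+\beta^{1/4}\le2(\alpha+\beta)^{1/4}$, this bounds $\mE\,\dbl(\pi_t,\tilde\pi_t)^p$ by the right side of the first inequality in (ii) with $\|\phi\|=1$. Both inequalities follow, because $|\pi_t(\phi)-\tilde\pi_t(\phi)|\le\|\phi\|\dbl(\pi_t,\tilde\pi_t)$ and $d\le\dbl$.
\end{proof}

\subsection{Correlated noise}
This subsection is not needed for Theorem \ref{main}. By \eqref{au}, the initial value $\tilde x_0$ may depend on the future of $(W_1,W_2)$, so $h(\tilde z)$ may anticipate a correlated $W_3$. To avoid this, let $\hat z=(\hat x,\hat y)$ be the solution of \eqref{redsys} with $\hat x_0=x_0$.

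\begin{theorem}\label{corr}
Assume $(\mathbf H_1)$--$(\mathbf H_5)$ and $0<\e\le\e_0$. Suppose that $W_1(s),W_2(s)$ are $\sF_t$-measurable for all $-\infty<s\le t$, with any correlation between them and the $(\sF_t)$-Brownian motion $W_3$. Then the filter $\hat\pi$ of $\hat z$ is defined, and the estimates of Theorem \ref{main} hold with $\hat\pi$ in place of $\tilde\pi$. The constants now depend also on $L$ and $\gamma_2$.
\end{theorem}

\begin{proof}
The process $\hat z$ is the mild solution with the $\sF_0$-measurable initial value $(x_0,H(\omega,x_0))$, so it is adapted. By \eqref{Hbd}, $\|y_0-\hat y_0\|\le D$. Put $g_t=\|z_t-\hat z_t\|$. Subtracting the equations \eqref{mild} gives $\|x_t-\hat x_t\|\le L\int_0^tg_s\dif s$ and
\[
g_t\le De^{-\lambda t}+L\int_0^t\big(1+\e^{-1}e^{-\gamma_2(t-s)/\e}\big)g_s\dif s.
\]
Choose $\kappa>0$ with $\rho:=L/\kappa+L/\gamma_2<1$. Multiplying by $e^{-\kappa t}$ and applying Young's convolution inequality, we get
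\[
\|e^{-\kappa\cdot}g\|_{L^2(0,T)}\le DT_\e^{1/2}+\rho\,\|e^{-\kappa\cdot}g\|_{L^2(0,T)}.
\]
Hence $\|g\|_{L^2(0,T)}$ and $\|x_t-\hat x_t\|$ are both at most $CDT_\e^{1/2}$. Lemma \ref{comp} gives (i), and (ii) and (iii) follow as before.
\end{proof}

\section{An example}\label{exa}

The following example shows that the anticipation just described does occur.

\begin{example}\label{ex}
Let $\mH^1=\mH^2=\mH^3=\mR$ and let $W_1,W_2$ be standard. Take $W_3=W_2$ on $[0,\infty)$, $\sigma_1=\sigma_2=1$, $z_0=0$ and
\[
A=0,\quad B=-1,\quad F(x,y)=\tfrac12\sin y,\quad G=0,\quad h(x,y)=\arctan x.
\]
Then $(\mathbf H_1)$--$(\mathbf H_5)$ hold. We have $\tilde y_s=\zeta^2_s$ and $y_s=\zeta^2_s-e^{-s/\e}\zeta^2_0$, and \eqref{au} gives
\[
\tilde x_0=\frac12\int_0^\infty(\sin y_s-\sin\tilde y_s)\dif s.
\]
For $s>0$, the centered Gaussian variables $y_s$ and $\tilde y_s$ have variances $v_s=(1-e^{-2s/\e})/2$ and $1/2$. They have the same covariance $c_s>0$ with $W_3(T)$. Gaussian integration by parts yields
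\[
\mE[\tilde x_0W_3(T)]=\frac12\int_0^\infty c_s\big(e^{-v_s/2}-e^{-1/4}\big)\dif s>0.
\]
So $h(\tilde z_0)=\arctan\tilde x_0$ is not independent of $W_3$. Therefore $h(\tilde z)$ is not adapted to any filtration in which $W_3$ is a Brownian motion, and the It\^o integral defining $\tilde\pi$ has no meaning. Theorem \ref{corr} applies to this system with the natural filtration of $(W_1,W_2)$.
\end{example}

\section{Conclusions}\label{con}

Under $(\mathbf H_1)$--$(\mathbf H_5)$, the original and reduced solutions differ appreciably only in an initial layer of length $O(\e)$. Their distance in $L^2(0,T)$ is therefore $O(\sqrt\e)$. Whenever the reduced filter is defined, identity \eqref{id} transfers this rate to the filters. Lemma \ref{comp} does not use the equation of the signal, so it can be applied to other reductions with a pathwise error bound.

\section{Appendix}

We use one standard fact \cite[Proposition 7.3]{dpz}. Let $S$ be a strongly continuous semigroup on a separable Hilbert space, and let $W$ be a Brownian motion with trace-class covariance. Then $\int_0^tS(t-s)\dif W(s)$ has a continuous version, whose supremum norm on $[0,1]$ has moments of all orders.

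\begin{proof}[Proof of Lemma \ref{noise}]
By Brownian scaling, $\eta_t=\zeta^2_{\e t}$ is a stationary Gaussian process whose law does not depend on $\e$, and $\mE\|\eta_0\|^2\le\sigma_2^2\operatorname{tr}Q_2/(2\gamma_2)$. For $t\ge0$, $\eta_t-e^{Bt}\eta_0$ is a stochastic convolution of the above kind. By stationarity, $\eta$ has a continuous version on $\mR$, and
\[
\Big\|\sup_{t\le0}e^{\lambda t}\|\zeta^2_t\|\Big\|_q
\le\sum_{n\ge0}e^{-\mu n}\Big\|\sup_{0\le t\le1}\|\eta_t\|\Big\|_q<\infty.
\]

Next, $\zeta^1_t=e^{At}m_t$, where $m_t=\sigma_1\int_0^te^{-As}\dif W_1(s)$ is continuous. By $(\mathbf H_1)$, $(m_{-t})_{t\ge0}$ is a martingale with quadratic variation at most $\sigma_1^2t\operatorname{tr}Q_1$. Since $\lambda-\gamma_1>L$, the BDG inequality gives
\[
\Big\|\sup_{t\le0}e^{\lambda t}\|\zeta^1_t\|\Big\|_q
\le\sum_{n\ge0}e^{-Ln}\Big\|\sup_{0\le t\le n+1}\|m_{-t}\|\Big\|_q
\le C\sum_{n\ge0}e^{-Ln}\sqrt{n+1}.
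\]
Neither bound depends on $\e$.
\end{proof}

\end{document}
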